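# Coded Distributed Computing for Hypercube and Torus Networks: A Coding Gain That Grows with the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study all-to-all coded distributed computing on the torus $\mathbb Z_n^k$, $k\ge2$, which is the hypercube when $n=2$. Each of the $N=n^k$ nodes broadcasts to all of its nearest neighbors, and each file is mapped at $r$ nodes on average. The file placement, the number of files and the length of the intermediate values are unrestricted.

We determine the optimal communication load up to an absolute constant, independent of $n$ and $k$, for $r=1$ and for every $r\ge2^{k/2}$. For the remaining $r$ we determine it up to a factor $O(\log\log4r)$. The gain over the best uncoded scheme is $\Theta(\sqrt k)$ without redundant computation, and $\Theta(k)$ for $2^{k/2}\le r<N$. On the hypercube, if $N/r$ is superpolynomial and subexponential in $k$, we also find the leading constant: the gain is $(1+o(1))k$, the degree of the network. The schemes use inclusion–exclusion to cancel interference over many hops, so a receiver needs no neighbor that stores its file.

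## I. Introduction

Coded distributed computing trades repeated computation for less communication. When all nodes share one broadcast link, mapping each file at $r$ nodes gives a coding gain of $r$ [2], through the coded multicasting of [3]. Switched topologies were treated in [4].

Huang, Cheng, Wan, Sun and Wu [1] asked what remains of this gain when a broadcast reaches only nearby nodes. For a ring, they designed schemes based on reverse carpooling [5]. Their all-to-all scheme saves a factor of two over uncoded forwarding and is asymptotically optimal under cyclic placement. They left open the tradeoff under arbitrary placement and the extension to tori, for which they suggested running the ring scheme one dimension after another.

Both coding mechanisms face an obstacle on a torus. Coded multicasting serves a receiver adjacent to a node that stores its file, and almost no file–receiver pair has this property when $kr\ll N$. Reverse carpooling works over many hops, but packets that mix only two symbols can save at most a factor of two.

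In this paper we show that the optimal gain nevertheless grows with the dimension. We consider tori with nearest-neighbor broadcast, and allow arbitrarily many files and arbitrarily long intermediate values (IVs). Our contributions are as follows.

- For $r\ge2^{k/2}$, we give a multi-hop form of coded multicasting that meets the cut-set bound, over all placements, up to an absolute constant. For $r<N$ its gain is $\Theta(k)$.
- For $r=1$, we give a high-dimensional form of reverse carpooling with the order-optimal gain $\Theta(\sqrt k)$. Combining the two schemes determines the optimal load for all $r<2^{k/2}$ up to a factor $O(\log\log4r)$.
- On the hypercube, we find the optimal load up to a factor $1+o(1)$ when $N/r$ is superpolynomial and subexponential in $k$, or is a fixed non-integer power of $k$.

The closest earlier result on a growing gain under local broadcast is due to Goseling et al. [6]. They obtain the gain $2k/\lfloor\sqrt k\rfloor$ on a $k$-dimensional grid where an interior node reaches at least $3^k-1$ others, for specially chosen unicast sessions and without replication. For wired undirected networks, coding is now known to beat routing [8], by a factor logarithmic in the number of sessions on suitably constructed networks [9]. Our gain at $r=1$ has a different source, since on the wired hypercube the coordinate cuts show that routing is optimal.

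Several ingredients have precedents. Cancelling interference by adding the messages of several relays appears in combination networks [7] and in the cube scheme for private information retrieval [10]. The inclusion–exclusion formula for disjointness is classical and is used algorithmically in [11]. Splitting a matrix into a structured part and a low-rank part is in the spirit of [12]. The sources of our two preliminary lemmas are given with them.

Section II gives the model and preliminaries, and Section III states the results. Sections IV and V present the schemes, and Section VI concludes. The lower bounds are proved in the appendices.

*Notation:* $[k]=\{1,\dots,k\}$, and $\log$ has base two. The constants in $O,\Omega,\Theta$ are absolute unless a subscript says otherwise. We write $V_j=\sum_{i\le j}\binom ki$ and use $(k/j)^j\le\binom kj\le V_j\le(ek/j)^j$ for $1\le j\le k$.

## II. Problem Formulation

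### A. System Model

Let $n,k\ge2$. The nodes are the $N=n^k$ elements of $G=\mathbb Z_n^k$. A broadcast by node $x$ is received by all nodes $x\pm e_i$, $i\in[k]$. Let $\|x\|$ be the hop distance from $0$ to $x$.

There are $M$ files, and file $i$ is stored at a nonempty set $S_i\subseteq G$. For each node $u$, file $i$ is mapped to an IV of $B$ bits, which is known at every node of $S_i$ and wanted by $u$. The nodes broadcast in rounds. Each message has a predetermined length and is an arbitrary function of the sender's IVs and of the messages it has already received. Every node must recover all IVs it wants, whatever their values.

**Definition 1 (Computation load).** The computation load is $\frac1M\sum_i|S_i|$.

**Definition 2 (Normalized communication load, NCL).** The NCL is the total number of broadcast bits divided by $MB$. Let $T^\star(r)$ be the least $T$ such that, for every $\delta>0$, some scheme has computation load at most $r+\delta$ and NCL at most $T+\delta$. The scheme may choose $M$, $B$ and the placement. Define $T^{\rm unc}(r)$ in the same way for schemes that only forward uncoded bits.

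**Remark 1.** For $k=1$ this would be the all-to-all model of [1] with broadcast distance one. The torus extension sketched in [1] lets a node broadcast along one dimension at a time. Here one broadcast reaches all neighbors, and our schemes rely on this.

Both functions are nonincreasing. For a fixed placement, the best uncoded NCL is $N$ times the average distance from a node to the nearest copy of a file. Storing every file on an evenly spaced grid with $\lfloor r^{1/k}\rfloor$ values per coordinate gives
$$T^\star(r)\le T^{\rm unc}(r)\le3Nkn\,r^{-1/k}.\tag1$$
Storing a fraction $2r/N-1$ of the files at all nodes gives
$$T^\star(r)\le2(1-r/N)\,T^\star(N/2)\qquad(r\ge N/2),\tag2$$
and the same holds for $T^{\rm unc}$.

### B. Preliminary

Our schemes work over a prime field $\mathbb F_q$. We take $q\equiv1\pmod{t_0!}$, where $t_0\ge k$ bounds every degree to which Lemma 1 below is applied. All factorials that we divide by are then invertible, and the needed roots of unity exist. Conversion between bits and field symbols has negligible cost as $B\to\infty$.

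#### 1) Translation-invariant operations

Let $\Phi=\sum_{y\in G}M_yz^y$, where the $M_y$ are $a\times b$ matrices over $\mathbb F_q$ and $z^yz^{y'}=z^{y+y'}$. To *compute* $\Phi$, each node $x$ starts with a vector $s(x)\in\mathbb F_q^b$ and must end with $\sum_yM_ys(x-y)$. The *degree* of $\Phi$ is the largest $\|y\|$ with $M_y\ne0$.

Let $\operatorname{cost}(\Phi)$ be the infimum, over all $K$ and all protocols computing $\Phi$ on $K$ separate inputs, of the number of broadcast symbols divided by $NK$. The following rules are immediate.

- Constant matrices have cost zero. A matrix of degree at most one with $b$ columns has cost at most $b$.
- Cost is subadditive under sums, products and direct sums.
- The direct sum of $K$ copies of $\Phi$ has cost $K\operatorname{cost}(\Phi)$.

The next bound does not depend on the number of terms of $\Phi$. Its proof is the linearization of forms by generalized Clifford algebras [13], [14].

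**Lemma 1.** Let $t\ge1$ be an integer. An $a\times b$ matrix $\Phi$ of degree at most $t$ has cost at most $t(a+b)$.

*Proof.* Write $\Phi=\sum_{i=1}^mM_i\,x_{i,0}\cdots x_{i,t-1}$, where each $x_{i,j}$ is a monomial of degree at most one. Put
$$\hat M_i=\begin{pmatrix}0&0\\M_i&0\end{pmatrix},$$
a square matrix of order $a+b$, and define $\hat\Phi$ likewise. Let $Y_{i,0}=x_{i,0}\hat M_i$ and $Y_{i,j}=x_{i,j}I$ for $j\ne0$. These matrices commute, because $\hat M_i\hat M_{i'}=0$.

On $t^m$ copies of the space, indexed by $p\in\mathbb Z_t^m$, define
$$L_i\big([p]\otimes\xi\big)=\omega^{p_1+\dots+p_{i-1}}\,[p+e_i]\otimes Y_{i,p_i}\xi,$$
where $\omega$ is a primitive $t$-th root of unity. Then $L_jL_i=\omega L_iL_j$ for $i<j$, and $L_i^t=I\otimes\hat M_ix_{i,0}\cdots x_{i,t-1}$.

If $YX=\omega XY$, then $(X+Y)^t=X^t+Y^t$, since the intermediate Gaussian binomial coefficients vanish at $\omega$. By induction on $m$,
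$$\Big(\sum_iL_i\Big)^t=\sum_iL_i^t=I\otimes\hat\Phi.$$
The matrix $\sum_iL_i$ has degree at most one and $(a+b)t^m$ columns. Hence $\operatorname{cost}(\Phi)\le\operatorname{cost}(\hat\Phi)\le t(a+b)$. ∎

#### 2) Random covering

We choose storage sites by an exponential race, as in [15].

**Lemma 2.** Let $P$ be a distribution on a finite abelian group $H$ with $\max P\le p$. Let $(\xi_c)_{c\in H}$ be independent exponential variables of mean one, and let $c(u)$ minimize $\xi_c/P(u-c)$. Let $u$ be uniform on $H$ and independent of the $\xi_c$.

Then $c(u)$ is uniform, $u-c(u)$ has law $P$, and the two are independent. For $\theta\ge0$, the set $C_\theta=\{c:\xi_c\le\theta p\}$ satisfies
$$\mathbb E|C_\theta|\le\theta p|H|,\qquad\Pr[c(u)\notin C_\theta]\le e^{-\theta}.$$
The range of the map $c(\cdot)$ has expected size at most $(\theta p+e^{-\theta})|H|$.

*Proof.* For fixed $u$, the competing variables are exponential with rates $P(u-c)$. So $c$ wins with probability $P(u-c)$, and the minimum is exponential of mean one. Thus $u-c(u)$ has law $P$ independently of $u$, which gives the first claim.

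Next, $\Pr[\xi_c\le\theta p]\le\theta p$, and $\xi_{c(u)}$ is at most $p$ times the minimum. This gives the two inequalities. The size of the range is at most $|C_\theta|$ plus the number of $u$ with $c(u)\notin C_\theta$. ∎

## III. Main Results

For $r\ge N2^{-k}$, let
$$\rho=\rho(r)=\min\{j\ge1:V_j\ge N/r\}.$$
Define
$$\Psi(r)=\begin{cases}Nn\sqrt{k/\log2r},&1\le r<2^{k/2},\\[2pt]Nn\,r^{-1/k},&2^{k/2}\le r<N2^{-k/2},\\[2pt](N-r)\rho/k,&N2^{-k/2}\le r\le N.\end{cases}$$
The middle range is empty for the hypercube.

**Theorem 1.** There is an absolute constant $C$ such that, for all $n,k\ge2$ and $1\le r\le N$,
$$\frac{\Psi(r)}C\le T^\star(r)\le\begin{cases}C\,\Psi(r),&r\ge2^{k/2},\\C\,\Psi(r)\log\log4r,&r<2^{k/2}.\end{cases}$$
In particular, $T^\star(1)=\Theta(Nn\sqrt k)$. Moreover, for each $\varepsilon>0$, we have $T^\star(r)=O_\varepsilon(\Psi(r))$ whenever $r\ge2^{\varepsilon k}$.

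*Proof.* The lower bound is proved in Appendix A. The upper bounds are (7), (8) and (11). For the last statement, note that $\Psi(r)\ge Nn$ when $r<2^{k/2}$, and apply (7). ∎

**Theorem 2.** For $n,k\ge2$ and $1\le r<N$, let $\Gamma=\sqrt{k\min\{k,\log2r\}}$. The coding gain $T^{\rm unc}(r)/T^\star(r)$ is $O(\Gamma)$ and $\Omega(\Gamma/\log\log4r)$. It is $\Theta(\sqrt k)$ for $r=1$ and $\Theta(k)$ for $r\ge2^{k/2}$.

*Proof.* Appendix B shows that $T^{\rm unc}(r)=\Theta(\Gamma\,\Psi(r))$. Now apply Theorem 1. ∎

**Theorem 3.** Let $n=2$ and $k\to\infty$. Suppose that either

(a) $N/r=2^{o(k)}$ and $N/r$ grows faster than every power of $k$, or

(b) $N/r=k^\gamma$ for a fixed non-integer $\gamma>0$.

Then
$$T^\star(r)=(1+o(1))\frac{\rho N}k,\qquad T^{\rm unc}(r)=(1+o(1))\rho N.$$

*Proof.* See Appendix C. ∎

**Remark 2.** Both loads are optimized over the placement. The gains in Theorems 2 and 3 therefore come on top of the saving that replication gives by shortening routes.

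## IV. Coded Transmission for Large Computation Loads

### A. An Illustrative Example

Fix a node $c$ of the hypercube and $m$ directions. For each pair $\{i,j\}\subseteq[m]$, the node $c+e_i+e_j$ wants a symbol $v_{ij}$. Suppose that $v_{ij}$ is known on the subcube through $c$ spanned by the other $m-2$ directions. Its receiver is then two hops from the nearest copy.

Let $\Sigma$ be the sum of all symbols, and let $R_i=\sum_{j\ne i}v_{ij}$.

1. Node $c$ broadcasts $\Sigma/2$.
2. Node $c+e_i$ knows $\Sigma-R_i$. It subtracts this from what it heard and broadcasts $R_i-\Sigma/2$.
3. Node $c+e_i+e_j$ knows $\Sigma-R_i-R_j+v_{ij}$. It adds the two messages it heard and obtains $v_{ij}$.

This takes $m+1$ transmissions, whereas forwarding takes $m(m-1)$. The relays never need to decode an individual symbol.

### B. General Scheme

#### 1) Inclusion–exclusion multicast

Let $\mathcal H$ be a nonempty family of $h$-subsets of a finite set $\mathcal I$, where $1\le h\le k$. Let $\mathcal F$ consist of all subsets of members of $\mathcal H$, and let $\mathcal F_\ell$ consist of those of size $\ell$. Given symbols $(v_\alpha)_{\alpha\in\mathcal H}$, put
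$$E_A=\sum_{\alpha:\,\alpha\cap A=\emptyset}v_\alpha,\qquad X_A=\sum_{i\in A}X_{A\setminus\{i\}}+\frac{(-1)^{|A|}}{(h-|A|)!}E_A\qquad(A\in\mathcal F).\tag3$$

**Lemma 3.** $X_\beta=v_\beta$ for every $\beta\in\mathcal H$.

*Proof.* There are $(h-|A|)!$ maximal chains from $A\subseteq\beta$ to $\beta$. Unrolling (3) therefore gives
$$X_\beta=\sum_{A\subseteq\beta}(-1)^{|A|}E_A=\sum_\alpha v_\alpha\sum_{A\subseteq\beta\setminus\alpha}(-1)^{|A|}.$$
The inner sum vanishes unless $\beta\subseteq\alpha$, that is, unless $\alpha=\beta$. ∎

To place this recursion in the network, take a center $c\in G$ and shifts $g=(g_i)_{i\in\mathcal I}\in G^{\mathcal I}$. Let node $c+g(A)$ compute $X_A$, where $g(A)=\sum_{i\in A}g_i$. One node may play several roles.

We run the recursion for all $N$ centers at once. Passing from level $\ell-1$ to level $\ell$ then means computing the $\mathcal F_\ell\times\mathcal F_{\ell-1}$ matrix $\Phi_\ell(g)$ whose entry at $(A,A\setminus\{i\})$ is $z^{g_i}$ and whose other entries are zero. For a finite list $\mathcal G$ of shift tuples, with repetitions allowed, put $\Phi_\ell=\bigoplus_{g\in\mathcal G}\Phi_\ell(g)$.

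The next lemma distributes the IVs among these recursions.

**Lemma 4.** Let $S\subseteq G$ be a random nonempty set with $\mathbb E|S|\le r$, and let $u$ be a uniform node independent of $S$. Let $\Lambda$ be a jointly distributed label in $(G\times\mathcal G\times\mathcal H)\cup\{\bot\}$. Suppose that

(i) if $\Lambda=(c,g,\alpha)$, then $u=c+g(\alpha)$, and $c+g(A)\in S$ for every $A\in\mathcal F$ disjoint from $\alpha$;

(ii) each label other than $\bot$ has probability at most $1/(N|\mathcal G||\mathcal H|)$.

Then
$$\frac{T^\star(r)}N\le\frac{\sum_{\ell=1}^h\operatorname{cost}(\Phi_\ell)}{|\mathcal G||\mathcal H|}+\mathbb E\big[\mathbf 1_{\Lambda=\bot}\operatorname{dist}(u,S)\big].\tag4$$

*Proof.* Assign storage sets to the files in the proportions given by the law of $S$. Split each IV among the labels according to the conditional law of $\Lambda$, given its storage set and its receiver. Rounding errors vanish as first $B$ and then $M$ tend to infinity.

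Since $u$ is uniform and independent of $S$, a label of probability $\pi$ receives $MNB\pi$ bits. By (ii), we may pad every label other than $\bot$ with zeros to $MB/(|\mathcal G||\mathcal H|)$ bits.

Take one field symbol from each such label. By (i), node $c+g(A)$ can form $E_A$ locally in the recursion indexed by $(c,g)$. By Lemma 3, computing $\Phi_1,\dots,\Phi_h$ in turn, and adding the local terms, delivers all these symbols. Doing this for all symbols in large batches gives the first term of (4). Bits labelled $\bot$ are forwarded from a nearest copy, which gives the second term. ∎

#### 2) Shifts of length one

**Proposition 1.** Let $k'$ and $h$ be integers with $1\le h\le\min\{k',k-k'\}$, and let $V=\binom{k'}h$. If $r\ge N(1+\ln V)/V$, then
$$T^\star(r)\le\frac{Nh}{k-k'+1-h},\qquad T^{\rm unc}(r)\le Nh.$$

*Proof.* Put $f=k-k'$. Let $\mathcal H$ consist of all $h$-subsets of $[f+h]$, and let $\mathcal G$ list all ordered tuples of $f+h$ distinct vectors from $e_1,\dots,e_k$.

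Choose a uniform $f$-subset $F\subseteq[k]$. On the group of the other $k'$ coordinates, apply Lemma 2 with $P$ uniform on the $V$ zero–one vectors of weight $h$, and with $\theta=\ln V$. Let $S$ consist of all nodes whose restriction to those coordinates lies in the range of $c(\cdot)$. Then $\mathbb E|S|\le N(1+\ln V)/V$.

For a uniform node $u$, the race selects an $h$-set $I$ disjoint from $F$ such that $c=u-\sum_{i\in I}e_i$ lies in $S$. This proves the uncoded bound. By Lemma 2, the triple $(c,F,I)$ is uniform.

List the unit vectors of $F\cup I$ in uniformly random order to get $g$, and let $\alpha$ be the set of positions of $I$. Then $\Lambda=(c,g,\alpha)$ is uniform, so (ii) holds. Condition (i) holds because $S$ is invariant under $e_i$ for $i\in F$.

The matrices $\Phi_\ell$ have degree one, so (4) gives
$$\frac{T^\star(r)}N\le\frac{\sum_{\ell<h}\binom{f+h}\ell}{\binom{f+h}h}\le\sum_{i\ge1}\Big(\frac h{f+1}\Big)^i=\frac h{f+1-h}.\qquad∎$$

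#### 3) Long shifts

**Proposition 2.** Let $1\le h\le k$ and $J\ge1$ be integers, and put $\Delta=2^J$. Then
$$r\ge(1+2n/\Delta)^k(1+4^h\ln k)\quad\Longrightarrow\quad T^\star(r)\le33N\Delta k/h.\tag5$$

*Proof.* *The shifts.* A step at scale $j$ is $\zeta2^je_i$, where $i$ is uniform in $[k]$ and, independently, $\zeta$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. A random shift is a sum of independent steps, with $\lceil3k/h\rceil(J-j)$ steps at each scale $j=0,\dots,J-1$. Its length is at most
$$\lceil3k/h\rceil\sum_j(J-j)2^j\le8\Delta k/h.$$

Let $P$ be the law of a sum of $h$ independent shifts. We claim that
$$\max P\le p:=(1+2n/\Delta)^k/N.\tag6$$
The Fourier coefficient of a step at frequency $\eta\in\mathbb Z_n^k$ is $1-\frac1k\sum_i\sin^2(\pi2^j\eta_i/n)$, which is nonnegative. The sum contains at least $3k(J-j)$ steps at scale $j$. Fourier inversion and $1-x\le e^{-x}$ give
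$$N\max P\le\bigg(\sum_{-n/2<\eta\le n/2}\exp\Big(-3\sum_{j<J}(J-j)\sin^2\frac{\pi2^j\eta}n\Big)\bigg)^k.$$

At most $1+n/\Delta$ integers $\eta$ have $|\eta|/n\le2^{-J-1}$, and each contributes at most one. Every other $\eta$ satisfies $2^{-j-2}<|\eta|/n\le2^{-j-1}$ for some $0\le j<J$. For this $j$ the squared sine exceeds $\frac12$, so the term is at most $4^{-(J-j)}$. There are at most $(n/\Delta)2^{J-j}$ such $\eta$. Summed over $j$, these terms contribute at most $n/\Delta$, which proves (6).

*The placement.* Apply Lemma 2 to $P$ with $\theta=\ln k$. Independently draw $2h$ shifts, called *free*. Let $S$ consist of

- all points $c+y$ with $c\in C_\theta$ and $y$ a subset sum of the free shifts, and
- all nodes whose coordinates, taken in $\{0,\dots,n-1\}$, are multiples of $\Delta$.

Then $\mathbb E|S|\le4^hNp\ln k+\lceil n/\Delta\rceil^k\le r$. Every node is within distance $k\Delta$ of $S$.

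*The labels.* Let $\mathcal H$ consist of all $h$-subsets of $[3h]$. Choose the list $\mathcal G$ so that a uniform entry is a tuple of $3h$ independent shifts.

Given $u$, draw $h$ further shifts conditioned on having sum $u-c(u)$. By Lemma 2, they are unconditionally independent shifts, independent also of $c(u)$ and of the free shifts. Put them at a uniform set $\alpha\in\mathcal H$ of positions, and fill the other positions with the free shifts. This gives $g$, where equal entries of the list are chosen between uniformly.

The triple $(c(u),g,\alpha)$ is uniform. Let $\Lambda$ be this triple if $c(u)\in C_\theta$, and $\bot$ otherwise. Then (i) and (ii) hold, and $\Pr[\Lambda=\bot]\le1/k$.

*The load.* We have $|\mathcal F_{\ell-1}|\le|\mathcal F_\ell|/2$ for $\ell\le h$, so $|\mathcal F|\le2|\mathcal H|$. By Lemma 1, the first term of (4) is at most $(8\Delta k/h)\cdot2|\mathcal F|/|\mathcal H|\le32\Delta k/h$. The second term is at most $\Delta$. ∎

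#### 4) Choice of parameters

We first show that, for every $\varepsilon>0$,
$$T^\star(r)=O_\varepsilon(Nn\,r^{-1/k})\qquad(2^{\varepsilon k}\le r\le N).\tag7$$
We may assume $\varepsilon\le1/2$. Take $h=\lceil\varepsilon k/8\rceil$. For $k$ above a threshold depending only on $\varepsilon$, we have $1+4^h\ln k\le2^{\varepsilon k/2}$. Below that threshold, (1) suffices.

Let $\Delta\ge2$ be the least power of two with
$$2n/\Delta\le r^{1/k}(2^{-\varepsilon/2}-2^{-\varepsilon}).$$
Since $r^{1/k}\le n$, we have $\Delta=O_\varepsilon(nr^{-1/k})$. Since $1\le r^{1/k}2^{-\varepsilon}$, we have $1+2n/\Delta\le r^{1/k}2^{-\varepsilon/2}$. So (5) applies and gives (7).

We next show that
$$T^\star(r)=O\big((N-r)\rho/k\big),\qquad T^{\rm unc}(r)=O\big((N-r)\rho\big)\qquad(r\ge N2^{-k/2}).\tag8$$
By (2) and $\rho(N/2)=1$, we may assume $r\le N/2$. If $\rho>k/600$, use (7) with $\varepsilon=1/2$ and use (1), noting that $nr^{-1/k}\le\sqrt2$.

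Otherwise put $x=k/\rho\ge600$, $k'=\lfloor k/2\rfloor$ and $h=4\rho$. Then
$$V=\binom{k'}h\ge(x/10)^{4\rho}\ge4(ex)^{2\rho}\ge4(N/r)^2.$$
Hence $(1+\ln V)/V\le2/\sqrt V\le r/N$, and Proposition 1 gives (8).

## V. Coded Transmission for Small Computation Loads

When $r$ is small, each shift has to change many coordinates, and Lemma 1 charges for all of them. We now reduce this charge to about the square root of their number.

### A. An Illustrative Example

Identify the nodes of the $2s$-dimensional hypercube with the subsets of $[2s]$. Suppose that each $s$-set $\alpha$ holds a symbol $v_\alpha$ wanted by its complement $\alpha^c$. There is no replication.

In a downward pass, each node $A$ with $|A|\le s$ learns $Y_A=\sum_{\alpha\supseteq A}v_\alpha$. For $|A|<s$, this is the sum of the values broadcast by its upper neighbors, divided by $s-|A|$. In an upward pass, the nodes run (3) with $h=s$ and with $Y_A$ in place of $E_A$. Node $\beta$ obtains
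$$\sum_{A\subseteq\beta}(-1)^{|A|}Y_A=\sum_\alpha v_\alpha\sum_{A\subseteq\alpha\cap\beta}(-1)^{|A|}=v_{\beta^c}.$$

The two passes use $4^s-1$ transmissions for $\binom{2s}s\ge4^s/(2\sqrt s)$ symbols. Each symbol thus travels $2s$ hops at a cost of at most $2\sqrt s$. The case $s=1$ is reverse carpooling on three nodes.

### B. General Scheme

#### 1) Sparse matrices

A *reflection* negates a set of coordinates of $G$, and acts on matrices through the exponents of $z$. Call $\Phi$ *balanced* if every reflection changes $\Phi$ only by permutations of its rows and columns.

**Lemma 5.** Partition the coordinates into blocks of size at most $2s$, where $1\le s\le k$. Let $\Phi$ be a balanced $a\times b$ matrix with at most $m\ge1$ nonzero entries per column. Suppose that each nonzero entry is $z^y$ for some $y$ supported in a single block. Then
$$\operatorname{cost}(\Phi)\le12\,tn(a+b),\qquad t=\big\lceil\sqrt{2s\ln2m}\,\big\rceil.$$

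*Proof.* The degree of $\Phi$ is at most $sn$, so Lemma 1 suffices if $t\ge s$. Assume $t<s$.

Number the coordinates within each block by $1,2,\dots$. For an $s$-subset $\alpha\subseteq[2s]$, let $\sigma_\alpha$ negate all coordinates whose number is in $\alpha$. Put $K=\binom{2s}s$ and $K'=\binom{2s}{s-t}$.

*One entry.* Write an entry as $z^y=x_1\cdots x_{2s}$, where $x_i$ is the factor belonging to the $i$-th coordinate of the block, and $x_i=1$ if there is no such coordinate. Each $x_i^{\pm1}$ has degree at most $n/2$.

Let $U_j$ be the matrix from $(j-1)$-subsets to $j$-subsets of $[2s]$ with entry $x_i$ at $(A,A\setminus\{i\})$. Let $D_j$ go the other way, with entry $x_i^{-1}$ at $(A\setminus\{i\},A)$. Define
$$W_y=\sum_{j=0}^s\mu_j\,U_s\cdots U_{j+1}D_{j+1}\cdots D_s,\qquad\mu_j=\frac{(-1)^j}{((s-j)!)^2}.\tag9$$
Counting chains shows that the $(\beta,\alpha)$ entry of $W_y$ is
$$\prod_{i\in\beta}x_i\prod_{i\in\alpha}x_i^{-1}\sum_{A\subseteq\alpha\cap\beta}(-1)^{|A|}.$$
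This equals $z^{\sigma_\alpha y}$ if $\beta=\alpha^c$, and zero otherwise.

Separating the terms with $j>s-t$ in (9) gives
$$W_y=Q_y+U_yZ_yD_y,$$
where $U_y=U_s\cdots U_{s-t+1}$ and $D_y=D_{s-t+1}\cdots D_s$. The matrices $Q_y,U_y,D_y$ have degree at most $tn$. The middle matrix $Z_y=Z^{(s-t)}$ has order $K'$ and is given by
$$Z^{(0)}=\mu_0,\qquad Z^{(j)}=\mu_jI+U_jZ^{(j-1)}D_j.$$

This middle matrix is both small and cheap. First,
$$\frac{K'}K=\prod_{i=1}^t\Big(1-\frac t{s+i}\Big)\le e^{-t^2/(2s)}\le\frac1m.$$
Second, apply Lemma 1 to each $U_j$ and $D_j$. Hoeffding's inequality and $4^s\le2\sqrt s\,K$ give
$$\operatorname{cost}(Z_y)\le4n\sum_{j\le s-t}\binom{2s}j\le4n\,4^se^{-t^2/s}\le\frac{8tnK}m.$$

*All entries.* Replace each nonzero entry $z^y$ of $\Phi$ by the block $W_y$, and each zero by a zero block. Up to permutations of rows and columns, the resulting matrix $W$ is $\bigoplus_\alpha\sigma_\alpha(\Phi)$. Since $\Phi$ is balanced, $\operatorname{cost}(W)=K\operatorname{cost}(\Phi)$.

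Now write $W=Q+UZD$. Here $Q$ is formed from the blocks $Q_y$, and $Z$ is the direct sum of one $Z_y$ for each nonzero entry of $\Phi$. The matrix $D$ feeds each $Z_y$ from the column of its entry through $D_y$. The matrix $U$ adds its output into the row of that entry through $U_y$.

There are at most $mb$ nonzero entries, so $Z$ has order at most $bK$ and cost at most $8tnKb$. The matrices $Q,U,D$ have degree at most $tn$. By Lemma 1,
$$\operatorname{cost}(W)\le tnK\big[(a+b)+(a+b)+2b+8b\big]\le12\,tnK(a+b).\qquad∎$$

#### 2) Placement and delivery

**Proposition 3.** If $1\le h\le k$ is an integer and $r\ge h^h$, then
$$T^\star(r)=O\Big(Nn\sqrt{(k/h)\log2h}\Big).\tag{10}$$

*Proof.* Split the coordinates into $h$ blocks of size at most $2s$, where $s=\lceil k/(2h)\rceil\le k/h$. Write $G=G_1\times\dots\times G_h$ accordingly.

Let $\mathcal I=[h]\times[h]$, and let $\mathcal H$ consist of the sets $\{(i,\alpha_i):i\in[h]\}$ with $\alpha\in[h]^h$. Then $|\mathcal F|=(h+1)^h\le e|\mathcal H|$. Let $\mathcal G$ list all tuples $(g_{ij})$ with $g_{ij}\in G_i$.

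Draw $\Lambda=(c,g,\alpha)$ uniformly. Put $y_{i0}=c_i$ and $y_{ij}=c_i+g_{ij}$, where $c_i$ is the component of $c$ in $G_i$. These points are independent, and $y_{ij}$ is uniform in $G_i$. Set
$$u=(y_{i\alpha_i})_{i\in[h]},\qquad S=\prod_{i=1}^h\{y_{ij}:0\le j\le h,\ j\ne\alpha_i\}.$$
Given $\alpha$ and $S$, the node $u$ is uniform, so it is independent of $S$. Also $|S|\le h^h$, and conditions (i) and (ii) of Lemma 4 hold.

Each $\Phi_\ell$ is balanced, because reflections permute $\mathcal G$. It has at most $h^2$ nonzero entries per column. By Lemma 5 and (4),
$$\frac{T^\star(r)}N\le12tn\cdot\frac{2|\mathcal F|}{|\mathcal H|}\le24e\,tn,\qquad t=\big\lceil\sqrt{2s\ln(2h^2)}\,\big\rceil.\qquad∎$$

For $r<2^{k/2}$, take the largest $h$ with $h^h\le r$. Then $h\le\log2r\le k$ and $\log2r=O(h\log2h)$. Substituting in (10) gives
$$T^\star(r)=O\Big(Nn\sqrt{k/\log2r}\;\log\log4r\Big).\tag{11}$$

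## VI. Concluding Remark and Future Directions

On tori with nearest-neighbor broadcast, the optimal coding gain for all-to-all computing is of order $\sqrt k$ without redundant computation and of order $k$ for $2^{k/2}\le r<N$. The bounded gain of the ring scheme therefore does not describe sparse networks of high dimension.

### A. The Remaining Gap

Our bounds do not match up to a constant when $r\to\infty$ and $\log r=o(k)$. We do not know whether the factor $\log\log4r$ can be removed there.

### B. Finite Lengths and Latency

The schemes may need very many files, and Lemma 1 needs very long IVs. We count transmitted bits only. How much of the gain survives under bounds on the number of files, the IV length or the latency is open.

## Appendix A: A Lower Bound on the NCL

We start with the cut-set argument of [1], applied to an arbitrary set of nodes. Let $\partial A$ be the set of nodes outside $A$ that have a neighbor in $A$.

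**Lemma 6.** For every nonempty proper subset $A\subset G$,
$$T^\star(r)\ge\frac{|A|\,(N-r|A|)}{|\partial A|}.\tag{12}$$

*Proof.* Consider a scheme of computation load $r'$ in which node $y$ broadcasts $l_y$ bits. Let $m_x$ be the number of files stored nowhere in $A+x$.

Fix all IVs except the $|A|m_x$ IVs of these files that are wanted in $A+x$. By induction on the rounds, the broadcasts of $\partial A+x$ determine everything seen inside $A+x$. They therefore determine these IVs, so
$$\sum_{y\in\partial A+x}l_y\ge|A|m_xB.$$
File $i$ is stored in at most $|A||S_i|$ of the translates, so $\sum_xm_x\ge M(N-r'|A|)$. Summing over $x$ gives $|\partial A|\sum_yl_y\ge MB|A|(N-r'|A|)$. The claim follows from Definition 2. ∎

Assume $r<N$, since $\Psi(N)=0$. Let $\mathcal B_j=\{x:\|x\|\le j\}$, and define $\kappa$ by $e^\kappa=1+N/(2T^\star(r))$. Taking $A=\mathcal B_j$ in (12) gives
$$|\mathcal B_j|\le\frac N{2r}\quad\Longrightarrow\quad|\mathcal B_{j+1}|\ge e^\kappa|\mathcal B_j|.\tag{13}$$
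A small load thus forces balls to grow quickly. We compare this with their actual growth.

**1) The range $r\ge N2^{-k/2}$.** If $r>N/2$, then $\rho=1$, and a single node in (12) gives $T^\star(r)\ge(N-r)/(2k)$.

Let $r\le N/2$. Counting multisets of steps gives $|\mathcal B_j|\le\binom{2k+j}j\le(3ek/j)^j$ for $1\le j\le k$. We claim that
$$|\mathcal B_i|\le N/(2r)\qquad\text{for }i=\lfloor(\rho-1)/10\rfloor.\tag{14}$$
This is clear if $i=0$. Otherwise, $2^{\rho-1}\le V_{\rho-1}<N/r\le2^{k/2}$, so $x=k/(\rho-1)>2$. The function $(3ek/j)^j$ increases for $j\le k$, and $60e<2^9$. Hence
$$2|\mathcal B_i|\le(60ex)^{(\rho-1)/10}\le x^{\rho-1}\le V_{\rho-1}<N/r,$$
which proves (14).

Put $j=i+1\ge\rho/10$. By (13), $e^{\kappa j}\le|\mathcal B_j|\le(3ek/j)^j$. Therefore $T^\star(r)\ge Nj/(6ek)=\Omega(N\rho/k)$.

**2) The range $r\le N2^{-k/2}$.** Put $y=nr^{-1/k}$. We show that $T^\star(r)=\Omega(Ny)$.

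Suppose first that $y\ge34$, and let $b=\lfloor y/34\rfloor$. Then
$$b^k\le|\mathcal B_{bk}|\le|\mathcal B_{2bk}|\le2^k\binom{2bk+k}k\le(17b)^k\le\frac N{2r}.\tag{15}$$
By (13), $e^{\kappa bk}\le17^k$. So $e^\kappa-1\le17^{1/b}-1\le16/b$, and $T^\star(r)\ge Nb/32$.

Now suppose that $y<34$. At the load $N2^{-k/2}$ we have $\rho\ge k/10$, because $(10e)^{1/10}<\sqrt2$. Monotonicity and part 1 give $T^\star(r)=\Omega(N)=\Omega(Ny)$.

**3) The range $r<2^{k/2}$.** Put $\tau=20\sqrt{\ln(8r^2)/k}$. We show that $T^\star(r)=\Omega(Nn/\tau)$. If $\tau>1$, this follows from part 2, since $y\ge n/\sqrt2$.

Assume $\tau\le1$ and put $\lambda=\tau/n$. Suppose, for a contradiction, that $\kappa\ge2\lambda$. Let $Z=\|x\|$ for a uniform node $x$, and let $j_0$ be the least $j$ with $|\mathcal B_j|>N/(2r)$. By (13), $\Pr[Z\le j_0-i]\le e^{-2\lambda i}$ for $i\ge1$. Hence
$$\mathbb Ee^{\lambda(j_0-Z)}\le1+\sum_{i\ge1}\big(e^{\lambda i}-e^{\lambda(i-1)}\big)e^{-2\lambda i}\le2.$$
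On the other hand, $\mathbb Ee^{\lambda(j_0-Z)/2}\ge\Pr[Z\le j_0]>1/(2r)$. Together these give
$$\frac{\mathbb Ee^{-\lambda Z}}{(\mathbb Ee^{-\lambda Z/2})^2}<8r^2.\tag{16}$$

The variable $Z$ is a sum of $k$ independent copies of the distance $D$ from $0$ to a uniform point of $\mathbb Z_n$. The variance of $D$ is $(n^2+8)/48$ for even $n$ and $(n^2-1)(n^2+3)/(48n^2)$ for odd $n$. In both cases it is at least $n^2/48$.

Let $Y=e^{-\lambda D/2}\le1$. On $[0,n/2]$, the slope of $e^{-\lambda x/2}$ has magnitude at least $(\lambda/2)e^{-1/4}$. So $\operatorname{Var}Y\ge\tau^2/320$. The left side of (16) therefore equals
$$\Big(1+\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\Big)^k\ge e^{k\tau^2/400}=8r^2,$$
a contradiction.

Thus $\kappa<2\tau/n\le1$, so $e^\kappa-1\le4\tau/n$ and $T^\star(r)\ge Nn/(8\tau)$. This completes the lower bound in Theorem 1. ∎

## Appendix B: The Optimal Uncoded NCL

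At most a fraction $r|\mathcal B_j|/N$ of the file–receiver pairs have a copy within distance $j$. Hence, for every $j\ge0$,
$$T^{\rm unc}(r)\ge(j+1)(N-r|\mathcal B_j|).\tag{17}$$

For $r\ge N2^{-k/2}$, use the radius in (14) if $r\le N/2$, and $j=0$ otherwise. Together with (8), this gives $T^{\rm unc}(r)=\Theta((N-r)\rho)$.

For $r\le N2^{-k/2}$, let $y=nr^{-1/k}$. If $y\ge34$, use $j=2bk$ as in (15). If $y<34$, use $T^{\rm unc}(r)\ge T^{\rm unc}(N2^{-k/2})=\Omega(Nk)$. Together with (1), this gives $T^{\rm unc}(r)=\Theta(Nkn\,r^{-1/k})$, which is $\Theta(Nkn)$ for $r<2^{k/2}$.

In all three ranges, $T^{\rm unc}(r)=\Theta(\Gamma\,\Psi(r))$. ∎

## Appendix C: The Leading Constant on the Hypercube

In case (a) of Theorem 3, $\rho\to\infty$ and $\rho=o(k)$. In case (b), $\rho=\lceil\gamma\rceil$ for large $k$.

*Lower bounds.* On the hypercube, $|\mathcal B_j|=V_j$ and $|\partial\mathcal B_j|=\binom k{j+1}\le kV_j/(j+1)$. By (12) and (17), both $kT^\star(r)$ and $T^{\rm unc}(r)$ are at least $(j+1)(N-rV_j)$.

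In case (a), take $j=\rho-2$. Then
$$\frac{rV_j}N<\frac{V_{\rho-2}}{V_{\rho-1}}\le\frac\rho{k-\rho}\to0.$$
In case (b), take $j=\rho-1<\gamma$, so that again $rV_j/N\to0$. In both cases the lower bound is $(1-o(1))\rho N$.

*Upper bounds.* Fix $0<\delta<1/2$. We apply Proposition 1 with $k'=\lceil\delta k\rceil$.

In case (a), take $h=\lceil(1+\delta)\rho\rceil$. Then
$$\ln V\ge h\ln\frac{k'}h=(1+\delta-o(1))\,\rho\ln\frac k\rho,\qquad\ln\frac Nr\le\rho\ln\frac{ek}\rho=(1+o(1))\,\rho\ln\frac k\rho.$$
In case (b), take $h=\rho$. Then $V$ grows like $k^\rho$, and $\rho>\gamma$.

In both cases $(1+\ln V)/V\le r/N$ for large $k$. Proposition 1 gives
$$T^\star(r)\le\Big(\frac{1+\delta}{1-\delta}+o(1)\Big)\frac{\rho N}k,\qquad T^{\rm unc}(r)\le(1+\delta+o(1))\rho N.$$
Letting $\delta\to0$ proves Theorem 3. ∎
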